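# Unbiased estimation with a random sample size: a converse to the Cramér–Rao inequality and the possibility of unbiased concentration

Claude

*Autonomous unpublished manuscript*

**Abstract.** From a fixed number of Fisher–von Mises–Langevin observations, only analytic functions of the squared concentration can be estimated without bias. We determine what can be estimated when the sample size is chosen by a stopping rule. In every regular parametric model, of any dimension, we characterize the functions that have an unbiased estimator whose variance and expected sample size are integrable over a cube of parameters. The class does not depend on the model. For one parameter it is the bump algebra $B^1_{1,1}$. For several parameters it is a wavelet tree space whose definition contains an iterated-logarithm correction. On this class the integrated sequential Cramér–Rao bound is sharp, and outside it no such estimator exists. A generic $C^1$ function lies outside. The concentration itself has an exactly unbiased and asymptotically efficient sequential estimator.

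## 1. Introduction

Unbiased estimators matter wherever many estimates are averaged, as in parallel simulation, stochastic gradient methods, and the pooling of small samples. Averaging removes noise but leaves bias.

At a fixed sample size, unbiasedness is a rigid requirement. For the Fisher–von Mises–Langevin (FvML) distribution, Jabbar, Jiang and Popov [16] prove that every unbiasedly estimable function of the concentration $\kappa$ is real-analytic in $\kappa^2$. This excludes $\kappa$ itself. They then estimate partial sums of a series for the intensity $\zeta=\kappa^2$, and note that the full series would need infinitely many observations.

An unbounded sample size can still have a finite mean. This suggests the question studied here: which functions of a parameter have an unbiased estimator with finite variance and finite expected sample size, and how small can the product of the two be?

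The classical necessary condition is Wolfowitz's form of the Cramér–Rao inequality [22]. If $\delta$ is unbiased for $g(\theta)$ and uses $\tau$ observations, then
$$\operatorname{Var}_\theta\delta\cdot\mathbb E_\theta\tau\ \ge\ \nabla g^\top I^{-1}\nabla g,$$
where $I$ is the Fisher information. The standard sufficient condition, due to Blanchet, Glynn and Pei [3, 4], is that $g$ be a function of a mean with Hölder continuous gradient.

We find the exact condition when both costs are averaged over a cube $\Theta$ of parameters. We define a functional $\Lambda(g)$ from the wavelet coefficients of $g$, with no reference to the model, and prove that
$$
\inf_{\text{unbiased}}\ \int_\Theta\operatorname{Var}_\theta\delta\,d\theta\int_\Theta\mathbb E_\theta\tau\,d\theta=
\begin{cases}\Big(\displaystyle\int_\Theta\sqrt{\nabla g^\top I^{-1}\nabla g}\,d\theta\Big)^2,&\Lambda(g)<\infty,\\[2mm]+\infty,&\Lambda(g)=\infty.\end{cases}\tag{1.1}
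$$
The infimum is over estimators for which both integrals are finite. Thus **either the Cramér–Rao bound is sharp, or unbiased estimation at finite average cost is impossible, and $\Lambda$ decides which.**

Section 2 gives the definitions and reviews earlier work. Section 3 proves that $\Lambda(g)<\infty$ is necessary. Section 4 constructs the estimators and proves (1.1). Section 5 compares the class with familiar function spaces, Section 6 treats the FvML concentration, and Section 7 concludes.

## 2. Background

Throughout, $\Theta=[0,1]^d$. Other boxes reduce to this one by rescaling. Integrals and $L^2$ norms of functions of $\theta$ are over $\Theta$, and distances to sets in $\mathbb R^d$ use the maximum norm. The positive constants $c,C$ may change between lines. They depend on the model and the wavelet basis, but not on the function or the estimator.

### 2.1. Regular models

Let $P_\theta$ have a strictly positive density $f_\theta=e^{\ell_\theta}$ with respect to a $\sigma$-finite measure, for $\theta$ in an open neighborhood of $\Theta$. We call the model *regular* if:

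- $\theta\mapsto P_\theta$ is injective;
- $\ell_\theta(x)$ is $C^2$ in $\theta$;
- $I(\theta)=\mathbb E_\theta[\nabla\ell_\theta\nabla\ell_\theta^\top]$ is positive definite;
- the derivatives satisfy
$$\sup_{\theta,\theta'}\ \mathbb E_{\theta'}\big[|\nabla\ell_\theta|^4+|\nabla^2\ell_\theta|^2\big]<\infty.\tag{2.1}$$

A minimal exponential family is regular on any cube in the interior of its natural parameter space. An example is the FvML family on $\mathbb S^{n-1}$, whose density is proportional to $e^{\eta^\top x}$ with $\eta=\kappa\mu$.

In a regular model, the parameter is a smooth function of the mean of a bounded statistic.

**Lemma 2.1 (Reduction to a bounded statistic).** *For each $\varepsilon>0$ there are a bounded statistic $Z$ with values in some $\mathbb R^D$ and a compactly supported $C^2$ map $\pi:\mathbb R^D\to\mathbb R^d$ such that, for $\theta\in\Theta$ and $z(\theta)=\mathbb E_\theta Z$,*
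$$\pi(z(\theta))=\theta,\qquad \operatorname{Cov}_\theta\big(\pi'(z(\theta))Z\big)\preceq(1+\varepsilon)I(\theta)^{-1}.$$

*Proof.* By (2.1), the integrals of $|\nabla f_\theta|$, $|\nabla^2f_\theta|$ and $f_\theta|\nabla\ell_\theta|^2$ over a set $E$ are at most $CP_\theta(E)^{1/2}$. The theorems of Scheffé and Vitali then show that $I$ is continuous and that $\theta\mapsto f_\theta$ is $C^2$ as a map into $L^1$. In particular, means of bounded statistics are $C^2$, and $\mathbb E_\theta\nabla\ell_\theta=0$.

Truncate the score at a point of $\Theta$ at a high level. This gives a bounded statistic $Z_a$ whose mean $z_a$ is a $C^2$ diffeomorphism on a neighborhood $O_a$ of that point, with $\operatorname{Cov}_\theta(z_a'(\theta)^{-1}Z_a)\preceq(1+\varepsilon)I(\theta)^{-1}$ on $O_a$. Cover $\Theta$ by finitely many $O_a$. The pairs of points of $\Theta$ lying in no common $O_a$ form a compact set, so the probabilities of finitely many events separate them. Let $Z$ consist of the $Z_a$ and the indicators of these events. Then $z$ is injective on $\Theta$.

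Choose smooth compactly supported $\chi_a\ge0$ with sum $1$ near $z(\Theta)$. Take the support of $\chi_a$ inside $\{y:y_a\in z_a(O_a)\}$, and meeting $z(\Theta)$ only in $z(O_a\cap\Theta)$. Put $\pi(y)=\sum_a\chi_a(y)z_a^{-1}(y_a)$. Then $\pi(z(\theta))=\theta$. Since $\sum_a\nabla\chi_a=0$ on $z(\Theta)$, the vector $\pi'(z(\theta))Z$ is a convex combination of the vectors $z_a'(\theta)^{-1}Z_a$. Convexity of the variance finishes the proof. ∎

### 2.2. Sequential estimators

Let $X_1,X_2,\dots$ be i.i.d. with law $P_\theta$, and let $U$ be an independent uniform variable used for randomization. A *sequential estimator* is a pair $(\tau,\delta)$. Here $\tau\ge1$ is a stopping time of $\mathcal F_k=\sigma(U,X_1,\dots,X_k)$, almost surely finite for every $\theta\in\Theta$, and $\delta$ is $\mathcal F_\tau$-measurable.

It is *unbiased* for $g\in L^2(\Theta)$ if $\mathbb E_\theta\delta=g(\theta)$ for almost every $\theta$. It has *finite average cost* if $\int\operatorname{Var}_\theta\delta\,d\theta$ and $\int\mathbb E_\theta\tau\,d\theta$ are finite.

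Allowing a null set strengthens the impossibility result. Our estimators are unbiased at every $\theta$ when $g$ is Hölder continuous, and also when $d=1$ and $g$ is continuous.

We describe estimators as drawing independent blocks of observations when needed. In the analysis we regard all blocks as drawn, and count only those that are used.

### 2.3. The functional $\Lambda$

A dyadic cube $Q\subseteq\Theta$ is closed and has side $2^{-j(Q)}$, where $j(Q)\ge0$ is its level. We write $aQ$ for its concentric dilate by the factor $a$.

Fix a sufficiently smooth tensor-product orthonormal wavelet basis of $L^2(\Theta)$ of Cohen–Daubechies–Vial type [6, 8]. Attach each wavelet to its dyadic cube and the coarse scaling functions to $\Theta$. For some $K\ge1$ the basis has the following standard properties.

- **(W1)** At most $K$ functions are attached to a cube $Q$ of level $j$. Each is the restriction of a $C^2$ function $\psi$ on $\mathbb R^d$, supported in $KQ$, with $|\partial^\alpha\psi|\le K2^{j(d/2+|\alpha|)}$ for $|\alpha|\le2$.
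- **(W2)** The functions attached to $Q\ne\Theta$ are orthogonal in $L^2(\Theta)$ to all affine functions.
- **(W3)** The projection onto the levels below $j$ has a kernel bounded by $K2^{jd}\mathbf 1\{|\theta-\theta'|_\infty\le K2^{-j}\}$.

Let $g_Q$ be the projection of $g$ onto the functions attached to $Q$. Put $c_Q=\|g_Q\|_2$, and $g_S=\sum_{Q\in S}g_Q$ for a set $S$ of cubes.

**Definition 2.2.** For a finite nonempty set $S$ of dyadic cubes, let $\bar S$ consist of all dyadic cubes containing a member of $S$. A map $\lambda:\bar S\to[1,\infty)$ is *admissible* if
$$\sum_{R\supseteq Q}e^{-\lambda_R}\le1\qquad\text{for every }Q\in S.\tag{2.2}$$
Define
$$\operatorname{cost}(S)=\inf_{\lambda\text{ admissible}}\int\max_{R\in\bar S,\ R\ni\theta}\lambda_R4^{j(R)}\,d\theta,\qquad
\Lambda(g)=\inf\sum_k\sqrt{\operatorname{cost}(S_k)}\,\|g_{S_k}\|_2 .$$
The second infimum is over all partitions of the dyadic cubes into finite sets $S_k$.

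To locate $\theta$ at the resolution of $R$, with error probability $e^{-\lambda_R}$, takes about $\lambda_R4^{j(R)}$ observations. Condition (2.2) bounds the total error probability of a search that descends from $\Theta$ to $Q$. So $\operatorname{cost}(S)$ is the average effort of a reliable search for the cubes of $S$.

### 2.4. Existing results and estimators

Sequential unbiased estimation has been studied most closely for Bernoulli trials. DeGroot [9] investigates optimal sampling plans. Bhandari and Bose [2] relate moments of the estimator and of the stopping time to differentiability of $g$. Without moment conditions, some discontinuous functions are estimable [1]. Exact equality in Wolfowitz's inequality is rare [12]. For Bernoulli factories, where the output must lie in $\{0,1\}$, tails of the running time correspond to analyticity and to Hölder smoothness [15, 19].

In simulation, bias is removed by randomly truncating a telescoping series [17, 20, 21] or a Taylor series [5]. Adaptive inner sample sizes are used in nested simulation [13]. For nested expectations under a worst-case criterion, the recent preprint [23] gives examples that separate adaptive from preassigned unbiased procedures, and examples for which neither exists. We know of no earlier necessary and sufficient condition for the problem in (1.1).

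Three older ideas enter our proofs. The logarithm hidden in (2.2) is the one in Farrell's lower bound for sequential tests [11]. Grouping wavelets along trees comes from nonlinear approximation [7]. The third is the following estimator of Blanchet and Glynn [3, 4], for which we record the bounds we need.

Let $Z_1,Z_2,\dots$ be i.i.d. in a fixed bounded subset of $\mathbb R^D$, with mean $z$ and sample means $\bar Z_k$. Let $F\in C^2(\mathbb R^D)$ be bounded, with $|\nabla^2F|\le M$. Given $k\ge1$ and $q\in(0,1]$, draw an independent $L\ge0$ with $P(L=l)=2q3^{-l}$ for $l\ge1$, and take $k2^L$ observations. Set
$$\widehat F=F(\bar Z_k)+\mathbf 1\{L\ge1\}\frac{3^L\Delta_L}{2q},\qquad \Delta_l=F(\bar Z_{k2^l})-\tfrac12\big[F(\bar Z')+F(\bar Z'')\big],$$
where $\bar Z',\bar Z''$ are the means of the two halves of the first $k2^l$ observations.

**Lemma 2.3 (The Blanchet–Glynn estimator).** *The estimator $\widehat F$ is linear in $F$, has mean $F(z)$, and uses $k(1+3q)$ observations on average. Moreover:*

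1. *$\|\widehat F-F(z)-\nabla F(z)^\top(\bar Z_k-z)\|_{L^2(P)}\le CM/(k\sqrt q)$.*
2. *If $q=1$ and $F$ vanishes on the open ball of radius $r\ge0$ about $z$, then $\|\widehat F\|_{L^2(P)}\le C(\|F\|_\infty+M/k)e^{-ckr^2}$.*

*Proof.* Taylor's theorem gives $|\Delta_l|\le M|\bar Z'-\bar Z''|^2/8$, so $\|\Delta_l\|_{L^4(P)}\le CM/(k2^l)$. The correction term therefore has second moment
$$\sum_{l\ge1}\frac{3^l\,\mathbb E\Delta_l^2}{2q}\le \frac{CM^2}{qk^2}.$$
The means of the $\Delta_l$ telescope to $F(z)-\mathbb EF(\bar Z_k)$, and $\mathbb E2^L=1+3q$. A Taylor expansion of $F(\bar Z_k)$ gives part 1.

For part 2, Hoeffding's inequality [14] shows that $F(\bar Z_k)$ and each $\Delta_l$ are nonzero with probability at most $Ce^{-ckr^2}$. Now use $\mathbb E\Delta_l^2\le\|\Delta_l\|_{L^4(P)}^2P(\Delta_l\ne0)^{1/2}$ in the same sum. ∎

## 3. Impossibility of estimation outside the class

We now show that every estimator of finite average cost produces a partition as in Definition 2.2.

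**Theorem 3.1 (Necessity).** *In a regular model, let $(\tau,\delta)$ be unbiased for $g\in L^2(\Theta)$ and have finite average cost. Then*
$$\Lambda(g)^2\le C\int\mathbb E_\theta\delta^2\,d\theta\int\mathbb E_\theta\tau\,d\theta .$$

The proof needs two lemmas. The first is a self-normalized moment bound of a familiar kind [10].

**Lemma 3.2.** *Let $\xi_i=\xi(X_i)$ be centered with $\mathbb E\xi_i^4\le1$, and let $W_k=\sum_{i\le k}\xi_i$. For every bounded stopping time $\sigma\ge1$,*
$$\mathbb E\big[W_\sigma^4/\sqrt\sigma\big]+\mathbb E\big[\sigma|W_\sigma|\big]\le C\,\mathbb E\sigma^{3/2}.$$

*Proof.* We have $\mathbb E(x+\xi_1)^4\le x^4+8x^2+3$ and $\sqrt{1+1/k}\ge1+1/(3k)$. With $x=W_{k-1}$, this gives
$$\mathbb E\Big[\frac{W_k^4}{\sqrt{k+1}}-\frac{W_{k-1}^4}{\sqrt k}\,\Big|\,\mathcal F_{k-1}\Big]\le\frac{8x^2+3-x^4/(3k)}{\sqrt{k+1}}\le51\sqrt k .$$
Summing over $k\le\sigma$ bounds the first term. The second follows from $\sigma|W_\sigma|\le\sigma^{3/2}+W_\sigma^4/\sqrt\sigma$. ∎

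On $\mathcal F_\tau$ the likelihood is $\prod_{i\le\tau}f_\theta(X_i)$. Its first and second derivatives in $\theta$ equal the likelihood times $T_\tau$ and $H_\tau$, where
$$T_k=\sum_{i\le k}\nabla\ell_\theta(X_i),\qquad H_k=T_kT_k^\top+\sum_{i\le k}\nabla^2\ell_\theta(X_i).$$
Apply Lemma 3.2 to the coordinates of $T_k$. For the second sum in $H_k$, use $|\sum_{i\le\sigma}a_i|^2\le2\sqrt\sigma\sum_{i\le\sigma}\sqrt i\,|a_i|^2$ and the independence of $X_i$ and $\{\sigma\ge i\}$. We obtain, for bounded stopping times $\sigma\ge1$,
$$\mathbb E_\theta\big[\sigma|T_\sigma|\big]+\mathbb E_\theta\big[|H_\sigma|^2/\sqrt\sigma\big]\le C\,\mathbb E_\theta\sigma^{3/2}.\tag{3.1}$$

The second lemma concerns a smoothed probability of reaching sample size $4^j$:
$$\phi_j=\min(1,4^{-j}\tau)^{3/2},\qquad\Psi_j(\theta)=\mathbb E_\theta\phi_j .$$
Directly from the definition,
$$\Psi_0=1,\qquad\Psi_j/8\le\Psi_{j+1}\le\Psi_j,\qquad P_\theta(\tau>4^j)\le\Psi_j(\theta),\qquad\sum_{j\ge0}4^j\Psi_j(\theta)\le4\,\mathbb E_\theta\tau.\tag{3.2}$$

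**Lemma 3.3 (Stopping at nearby parameters).** *Every stopping rule has the following properties on $\Theta$.*

1. *$|\nabla\log\Psi_j|\le C2^j$.*
2. *There is a constant $C_0$ such that, if $m\ge1$, $|\theta-\theta'|_\infty\le2^{-j}$ and $\Psi_{j+m}(\theta')\le\Psi_j(\theta')/2$, then*
$$\Psi_j(\theta)-\Psi_{j+m}(\theta)\ge e^{-C_04^m}\Psi_j(\theta').$$

*Proof.* Put $\sigma=\tau\wedge4^j$, so that $\phi_j=8^{-j}\sigma^{3/2}\le4^{-j}\sigma$. By (3.1),
$$|\nabla\Psi_j|=|\mathbb E_\theta\phi_jT_\sigma|\le C4^{-j}\,\mathbb E_\theta\sigma^{3/2}=C2^j\Psi_j .$$
This is part 1.

For part 2, let $\phi=\phi_j-\phi_{j+m}$. Then $0\le\phi\le\phi_j\mathbf 1\{\tau\le4^{j+m}\}$ and $\mathbb E_{\theta'}\phi\ge\Psi_j(\theta')/2$. Under $P_{\theta'}$, write
$$\sum_{i\le k}(\ell_\theta-\ell_{\theta'})(X_i)=W_k-k\gamma,$$
with $W_k$ centered. By (2.1) and Taylor's theorem, $0\le\gamma\le C4^{-j}$, and the increments of $W$ have $L^4$ norm at most $C2^{-j}$.

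Let $\sigma'=\tau\wedge4^{j+m}$. The difference $W_{\sigma'}-W_\sigma$ vanishes unless $\tau>4^j$, and its conditional second moment given $\mathcal F_{4^j}$ is at most $C4^m$. Together with Lemma 3.2, this gives
$$\mathbb E_{\theta'}[\phi|W_\tau|]\le4^{-j}\,\mathbb E_{\theta'}[\sigma|W_\sigma|]+C2^mP_{\theta'}(\tau>4^j)\le C2^m\Psi_j(\theta').$$
Also $\tau\gamma\le C4^m$ where $\phi>0$. Jensen's inequality for the probability measure proportional to $\phi\,dP_{\theta'}$ now yields
$$\mathbb E_\theta\phi=\mathbb E_{\theta'}\big[\phi\,e^{W_\tau-\tau\gamma}\big]\ge e^{-C4^m}\,\mathbb E_{\theta'}\phi .\qquad∎$$

*Proof of Theorem 3.1.* In this proof, dilated cubes are intersected with $\Theta$.

*Step 1: The partition.* For $Q$ of level $j$, let $p_Q=\max_{3KQ}\Psi_j$. For $k\ge0$ put
$$S_k=\{Q:\ 8^{-k-1}<p_Q\le8^{-k}\},$$
and ignore the empty sets. These sets partition the dyadic cubes, and $\Theta\in S_0$. Since $\tau$ is almost surely finite, Dini's theorem shows that $\Psi_j\downarrow0$ uniformly. Hence each $S_k$ is finite.

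We have $p_Q\le p_R$ when $Q\subseteq R$. By Lemma 3.3(1), there is a constant $\Gamma$ such that any two values of $\Psi_{j(Q)}$ on $3KQ$ have ratio at most $\Gamma$.

*Step 2: An admissible map.* Fix $k$ and put $t=8^{-k-1}$. If $R\in\bar S_k$ has level $j$, then $p_R>t$, so $\Psi_j>t/\Gamma$ on $R$. Let $m(R)$ be the least $m\ge1$ such that $\Psi_{j+m}(\theta')\le t/(2\Gamma)$ at some $\theta'\in R$. For $m=m(R)$ and every $\theta\in R$, Lemma 3.3(2) and (3.2) give
$$\Psi_j(\theta)-\Psi_{j+m}(\theta)\ge e^{-C_04^m}t/\Gamma,\qquad\Psi_j(\theta)\le\Gamma8^m\Psi_{j+m}(\theta')\le8^mt.\tag{3.3}$$

Fix $Q\in S_k$, $\theta\in Q$ and $m\ge1$. Sum the first inequality of (3.3) over the cubes $R\supseteq Q$ with $m(R)=m$. Each difference $\Psi_l(\theta)-\Psi_{l+1}(\theta)$ is counted at most $m$ times. By the second inequality, the sum of the left sides is therefore at most $m8^mt$. So there are at most $\Gamma m8^me^{C_04^m}$ such cubes.

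It follows that $\lambda_R=C_14^{m(R)}$ satisfies (2.2) for a large enough constant $C_1$.

*Step 3: The costs.* Let $\theta\in R$ and $l=j(R)+m(R)-1$. Minimality of $m(R)$ gives $\Psi_l(\theta)>t/(2\Gamma)$, and $\lambda_R4^{j(R)}=4C_14^l$. Hence
$$\operatorname{cost}(S_k)\le4C_1\int\sum_l4^l\,\mathbf 1\{\Psi_l(\theta)>8^{-k-1}/(2\Gamma)\}\,d\theta .$$
Summing over $k$ and using (3.2),
$$\sum_k8^{-k}\operatorname{cost}(S_k)\le C\int\sum_l4^l\Psi_l\,d\theta\le C\int\mathbb E_\theta\tau\,d\theta.\tag{3.4}$$

*Step 4: Early and late stopping.* Write $g=u_j+r_j$ almost everywhere, with
$$u_j(\theta)=\mathbb E_\theta[\delta\mathbf 1\{\tau\le4^j\}],\qquad r_j(\theta)=\mathbb E_\theta[\delta\mathbf 1\{\tau>4^j\}].$$
Put $V_j(\theta)=\mathbb E_\theta[\delta^2\,2^{-j}\sqrt\tau\,\mathbf 1\{\tau\le4^j\}]$, so that $\sum_jV_j(\theta)\le2\mathbb E_\theta\delta^2$. Cauchy–Schwarz and (3.1) give
$$\big(\mathbb E_\theta[|\delta||H_\tau|\mathbf 1\{\tau\le4^j\}]\big)^2\le C16^j\Psi_jV_j .$$
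The right side is integrable. Fubini's theorem against test functions therefore identifies the weak Hessian of $u_j$ as $\mathbb E_\theta[\delta H_\tau\mathbf 1\{\tau\le4^j\}]$, and
$$16^{-j}|\nabla^2u_j|^2\le C\Psi_jV_j.\tag{3.5}$$

Let $\delta_\theta^*$ be the decreasing rearrangement of $|\delta|$ under $P_\theta$. Wherever $\Psi_j(\theta)\le8^{-k}$, we have $P_\theta(\tau>4^j)\le 8^{-k}$, and so
$$8^kr_j(\theta)^2\le8^k\Big(\int_0^{8^{-k}}\delta_\theta^*(s)\,ds\Big)^2\le2\cdot8^{k/2}\int_0^{8^{-k}}\delta_\theta^*(s)^2\sqrt s\,ds=:Y_k(\theta).\tag{3.6}$$
Summing a geometric series, as in Hardy's inequality, gives $\sum_kY_k(\theta)\le C\mathbb E_\theta\delta^2$.

*Step 5: The wavelet coefficients.* Let $k\ge1$, and let $\mathcal R_k$ be the set of maximal cubes of $S_k$. The parent $\hat R$ of any $R\in\mathcal R_k$ has $p_{\hat R}>8^{-k}$.

The sets $KR$, $R\in\mathcal R_k$, have bounded overlap. Indeed, suppose that $KR$ meets $KR'$ and $j(R')\ge j(R)+2$. Then $3K\hat R'\subseteq3KR$, so $p_{\hat R'}\le p_R\le8^{-k}$, a contradiction. Thus the levels of overlapping sets differ by at most one.

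Let $R\in\mathcal R_k$ have level $j$. By (W1), (W2), Bessel's inequality, and the Poincaré inequality on the box $KR$,
$$\sum_{Q\subseteq R}c_Q^2\le\inf_{A\text{ affine}}\int_{KR}|g-A|^2\le C\int_{KR}\big(16^{-j}|\nabla^2u_j|^2+r_j^2\big).$$
On $KR$ we have $\Psi_j\le8^{-k}$. So (3.5) and (3.6) give
$$8^k\|g_{S_k}\|_2^2\le C\sum_{R\in\mathcal R_k}\int_{KR}V_{j(R)}+C\int Y_k .$$
Each cube lies in at most one $\mathcal R_k$, and the dilates $KR$ of the cubes of one level have bounded overlap. Also $\|g_{S_0}\|_2^2\le\|g\|_2^2\le\int\mathbb E_\theta\delta^2d\theta$. Hence
$$\sum_k8^k\|g_{S_k}\|_2^2\le C\int\mathbb E_\theta\delta^2\,d\theta.\tag{3.7}$$
The theorem follows from (3.4), (3.7) and Cauchy–Schwarz. ∎

We also need Wolfowitz's inequality with no smoothness assumed of $g$. Write
$$\mathrm{CR}(g)=\int\sqrt{\nabla g^\top I^{-1}\nabla g}\,d\theta .$$

**Proposition 3.4 (Wolfowitz's bound).** *Under the hypotheses of Theorem 3.1, $g$ has an integrable weak gradient, and*
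$$\mathrm{CR}(g)^2\le\int\operatorname{Var}_\theta\delta\,d\theta\int\mathbb E_\theta\tau\,d\theta .$$

*Proof.* Wald's identities give $\mathbb E_\theta T_\tau=0$ and $\mathbb E_\theta T_\tau T_\tau^\top=I(\theta)\mathbb E_\theta\tau$ whenever $\mathbb E_\theta\tau<\infty$. Thus $\int\mathbb E_\theta|\delta T_\tau|\,d\theta<\infty$. As in Step 4, $\nabla u_j=\mathbb E_\theta[\delta T_\tau\mathbf 1\{\tau\le4^j\}]$ weakly. Dominated convergence gives $\nabla g=\mathbb E_\theta[(\delta-g(\theta))T_\tau]$. Apply Cauchy–Schwarz first under $P_\theta$ and then on $\Theta$. ∎

## 4. Unbiased estimators for every function in the class

The construction has three parts. We estimate a finite wavelet sum, then combine such sums by randomization, and finally reduce the variance to the Cramér–Rao bound.

Fix $Z$ and $\pi$ from Lemma 2.1, with $\varepsilon=1$. In the first two parts we use only that $Z$ is bounded and that $\pi(\mathbb EZ)=\theta$. The bounds therefore hold uniformly over all laws with these properties.

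**Proposition 4.1 (Estimating a finite wavelet sum).** *Let $S$ be a finite nonempty set of cubes. There are a sequential estimator $(\tau,\delta)$, with mean $g_S(\theta)$ at every $\theta\in\Theta$, and functions $V,W$ on $\Theta$ such that*
$$\mathbb E\delta^2\le V(\theta),\qquad\mathbb E\tau\le W(\theta),\qquad\int V\le C\|g_S\|_2^2,\qquad\int W\le C\operatorname{cost}(S).$$
*With $\rho_Q=2^{j(Q)}\operatorname{dist}(\theta,Q)$, we also have*
$$\mathbb E|\delta|\le C\sum_{Q\in S}2^{j(Q)d/2}c_Q\,e^{-c\rho_Q^2}.\tag{4.1}$$

*Proof.* *Step 1: One level.* Let $h_j$ be the sum of the $g_Q$ over $Q\in S$ of level $j$. Let $\hat h_j$ be the estimator of Lemma 2.3 for $F=h_j\circ\pi$, with $k=4^j$ and $q=1$. Apply part 2 of that lemma to each $g_Q\circ\pi$. By linearity and (W1),
$$\|\hat h_j\|_{L^2(P)}\le C\sum_{Q\in S,\,j(Q)=j}2^{jd/2}c_Qe^{-c\rho_Q^2},\qquad
\mathbb E\hat h_j^2\le C\sum_{Q\in S,\,j(Q)=j}2^{jd}c_Q^2e^{-c\rho_Q^2}.\tag{4.2}$$
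The second bound follows from the first by Cauchy–Schwarz, because $\sum_{j(Q)=j}e^{-c\rho_Q^2}\le C$.

*Step 2: The stopping rule.* Choose an admissible $\lambda$ such that $b(\theta)=\max_{R\in\bar S,\,R\ni\theta}\lambda_R4^{j(R)}$ has integral at most $2\operatorname{cost}(S)$. For $a\ge1$ define
$$G_j(a)=\bigcup\{aR:\ R\in\bar S,\ \lambda_R4^{j(R)}\ge4^j\}.$$
These sets decrease in $j$. Only the maximal cubes $R$ in the union matter. They have side at least $2^{-j}$, because every level-$j$ cube of $\bar S$ qualifies. They also have disjoint interiors, so
$$|G_j(a)|\le a^d\,|\{b\ge4^j\}|.\tag{4.3}$$

Let $t_j=\pi(\bar Z)$ be a pilot estimate from $B4^j$ fresh observations. By Hoeffding's inequality, we can fix the integer $B$ so that
$$P\big(|t_j-\theta|_\infty\ge x2^{-j}\big)\le e^{-5x^2}\qquad(x\ge1).\tag{4.4}$$

Start with weight $1$, and run stages $j=0,1,\dots$ up to the deepest level in $S$. Stage $j$ is as follows.

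1. Compute $t_j$. Raise an *alarm* if $t_j\notin G_j(5)$.
2. On an alarm, stop with probability $7/8$, and otherwise multiply the weight by $8$.
3. If the procedure has not stopped, compute $\hat h_j$ from fresh observations.

Let $w_j$ be the weight after stage $j$, set to $0$ once the procedure has stopped. Return
$$\delta=\sum_jw_j\hat h_j .$$
The weight $w_j$ is a product of independent nonnegative factors of mean $1$, and is independent of all the $\hat h_l$. Hence $\mathbb E\delta=g_S(\theta)$, and (4.1) follows from (4.2). If $\alpha_j$ denotes the probability that $t_j\notin G_j(5)$, then
$$v_j:=\mathbb Ew_j^2=\prod_{i\le j}(1+7\alpha_i).$$

*Step 3: The sample size.* Let $J\ge1$ be the number of indices $j\ge0$ with $\theta\in G_j(7)$. For $j\ge J$, the distance from $\theta$ to $G_j(5)$ is at least $2^{-j}$. By (4.4), the procedure survives such a stage with probability at most $e^{-5}+1/8<1/5$.

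Stage $j$ uses at most $C4^j$ observations on average. So $\mathbb E\tau\le W(\theta):=C4^J$. By (4.3),
$$\int W\le C\sum_j4^j|G_j(7)|\le C\int b\le C\operatorname{cost}(S).$$

*Step 4: False alarms.* We claim that for $Q\in S$ of level $l$,
$$v_l\le C(1+\rho_Q)^3.\tag{4.5}$$
At most $1+\log_2(1+\rho_Q)$ stages $j\le l$ have $2^{-j}<\operatorname{dist}(\theta,Q)$. Each contributes a factor of at most $8$ to $v_l$.

Consider any other stage $j\le l$. Let $Q_i$ be the ancestor of $Q$ at level $i$, and write $\lambda_i=\lambda_{Q_i}$ and $\lambda_{-1}=0$. Let $i\le j$ be the least index with $\lambda_i4^i\ge4^j$. Then $\theta\in3Q_i$ and $5Q_i\subseteq G_j(5)$, so an alarm forces $|t_j-\theta|_\infty\ge2^{-i}$. Minimality of $i$ gives $\lambda_{i-1}<4\cdot4^{j-i}$. By (4.4),
$$\alpha_j\le e^{-5\cdot4^{j-i}}\le e^{-\lambda_{i-1}}e^{-4^{j-i}}.$$
By (2.2), these $\alpha_j$ sum to at most $2\sum_{m\ge0}e^{-4^m}<1$. Their total contribution to $v_l$ is a factor of at most $e^7$. This proves (4.5).

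*Step 5: The second moment.* Put $h_{\ge j}=\sum_{l\ge j}h_l$ and $w_{-1}=v_{-1}=0$. Summation by parts gives
$$\delta=\sum_jw_j\big(\hat h_j-h_j(\theta)\big)+\sum_j(w_j-w_{j-1})h_{\ge j}(\theta).$$
All these summands are mutually orthogonal. Therefore
$$\mathbb E\delta^2\le\sum_jv_j\,\mathbb E\hat h_j^2+\sum_j(v_j-v_{j-1})h_{\ge j}(\theta)^2 .$$
By (4.2) and (4.5), the first sum is at most $C\sum_{Q\in S}2^{j(Q)d}c_Q^2(1+\rho_Q)^3e^{-c\rho_Q^2}$. The integral of this bound is at most $C\|g_S\|_2^2$.

The second sum ends at the last level $l$ with $h_l(\theta)\ne0$. At that level, $\theta\in KQ$ for some $Q\in S$, so $v_l\le C$ by (4.5). The second sum is thus at most $C\max_jh_{\ge j}(\theta)^2$. By (W3) and the Hardy–Littlewood maximal theorem, this also has integral at most $C\|g_S\|_2^2$. Take $V$ to be the sum of the two bounds. ∎

We next combine the finite sums. Unbiasedness at every point will hold under the condition
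$$g\text{ is continuous and }\ \sum_j2^{jd/2}\max_{j(Q)=j}c_Q<\infty.\tag{4.6}$$
By (W1) and (W2), every Hölder continuous function satisfies (4.6).

**Theorem 4.2 (Sufficiency).** *If $\Lambda(g)<\infty$, then $g$ has an unbiased estimator of finite average cost with*
$$\int\mathbb E_\theta\delta^2\,d\theta\int\mathbb E_\theta\tau\,d\theta\le C\Lambda(g)^2 .$$
*Under (4.6), it is unbiased at every $\theta\in\Theta$.*

*Proof.* We may assume $g\ne0$. Since costs are at least $1$, we have $\Lambda(g)\ge\|g\|_2>0$. Take a partition with $\sum_ka_k\sqrt{b_k}\le2\Lambda(g)$, where $a_k=\|g_{S_k}\|_2$ and $b_k=\operatorname{cost}(S_k)$. Discard the indices with $a_k=0$, and put $s=\sum_ka_k/\sqrt{b_k}<\infty$.

Choose $k$ with probability $\omega_k=a_k/(s\sqrt{b_k})$. Run the estimator $\delta_k$ of Proposition 4.1 for $S_k$, and return $\delta=\delta_k/\omega_k$. Then
$$\int\mathbb E_\theta\delta^2\,d\theta\le C\sum_k\frac{a_k^2}{\omega_k}\le Cs\Lambda(g),\qquad\int\mathbb E_\theta\tau\,d\theta\le C\sum_k\omega_kb_k\le\frac{C\Lambda(g)}s .$$
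At almost every $\theta$, $\delta$ is integrable and has mean $\sum_kg_{S_k}(\theta)=g(\theta)$.

Under (4.6), inequality (4.1) bounds $\mathbb E_\theta|\delta|=\sum_k\mathbb E_\theta|\delta_k|$ uniformly in $\theta$. The wavelet series also converges absolutely to $g$ at every point. So the estimator is unbiased everywhere. ∎

Theorems 3.1 and 4.2 determine the optimal product of average second moment and average sample size, up to constants, for every $g$. With the variance in place of the second moment, the optimum can be found exactly.

**Theorem 4.3 (Converse to the Cramér–Rao inequality).** *In a regular model, $g\in L^2(\Theta)$ has an unbiased estimator of finite average cost if and only if $\Lambda(g)<\infty$. In that case, over all such estimators,*
$$\inf\int\operatorname{Var}_\theta\delta\,d\theta\int\mathbb E_\theta\tau\,d\theta=\mathrm{CR}(g)^2 .$$
*Under (4.6), the same holds for estimators that are unbiased at every $\theta$.*

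*Proof.* By Theorems 3.1 and 4.2 and Proposition 3.4, only the upper bound on the infimum remains. Fix $\varepsilon\in(0,1)$. Keeping finitely many sets of a partition with finite sum, write $g=u+h$, where $u$ is a finite wavelet sum and $\Lambda(h)\le\varepsilon$. If $g$ satisfies (4.6), so does $h$.

*Step 1: The remainder.* Theorem 4.2 gives an estimator of $h$ whose average second moment $\bar V$ and average sample size $\bar W$ satisfy $\bar V\bar W\le C\varepsilon^2$. Proposition 3.4 gives $\mathrm{CR}(h)\le C\varepsilon$. The mean of $\lceil\varepsilon N/\bar W\rceil$ independent copies has average variance at most $C\varepsilon/N$ and average sample size at most $\varepsilon N+\bar W$.

*Step 2: The smooth part.* Now take $Z,\pi$ from Lemma 2.1 for this $\varepsilon$. Put
$$a(\theta)=\varepsilon+\sqrt{\nabla u^\top I^{-1}\nabla u}.$$
This function is continuous, and $\int a\le\mathrm{CR}(g)+C\varepsilon$ because $\mathrm{CR}$ is a seminorm.

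Compute $\pi(\bar Z)$ from $\lceil\sqrt N\rceil$ observations, and let $t$ be the nearest point of $\Theta$. On fresh observations, apply Lemma 2.3 to $u\circ\pi$, with $k=\lceil Na(t)\rceil$ and $q=k^{-1/2}$. Given $t$, this estimator has mean $u(\theta)$ and variance at most $((1+\varepsilon)a(\theta)^2+o(1))/k$, uniformly in $\theta$ and $t$.

Since $t\to\theta$ in probability, bounded convergence shows that the average sample size is $N(\int a+o(1))$. It also shows that the average variance is at most $((1+\varepsilon)\int a+o(1))/N$.

*Step 3: The sum.* Add the two independent estimators. Let $N\to\infty$ and then $\varepsilon\to0$. ∎

## 5. The class of estimable functions

We now identify the class in concrete cases. We use the standard wavelet description of Besov spaces [6, 18]: for $g\in L^2(\Theta)$,
$$g\in B^1_{1,1}\iff\sum_Q2^{j(Q)(1-d/2)}c_Q<\infty,\qquad g\in B^1_{2,1}\iff\sum_j2^j\Big(\sum_{j(Q)=j}c_Q^2\Big)^{1/2}<\infty .$$
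For $d=1$, the space $B^1_{1,1}$ is Meyer's *bump algebra* [18]. Its members are the restrictions to $\Theta$ of sums $\sum_ia_i\exp(-(\theta-y_i)^2/s_i^2)$ with $\sum_i|a_i|<\infty$.

**Corollary 5.1 (The bump algebra).** *In every dimension, for $g\in L^2(\Theta)$,*
$$g\in B^1_{2,1}\ \Longrightarrow\ \Lambda(g)<\infty\ \Longrightarrow\ g\in B^1_{1,1}.$$
*In a regular one-parameter model, a continuous $g$ has an everywhere unbiased estimator of finite average cost if and only if it belongs to the bump algebra.*

*Proof.* If all cubes of $S$ have level $j$, then $\lambda_R=1+j-j(R)$ is admissible. So the set of all level-$j$ cubes has cost at most $C4^j$. Partitioning by levels gives the first implication.

Since $\lambda\ge1$, summing a geometric series gives $\operatorname{cost}(S)\ge\frac34\sum_{Q\in S}2^{j(Q)(2-d)}$. By Cauchy–Schwarz,
$$\sum_{Q\in S}2^{j(Q)(1-d/2)}c_Q\le\sqrt{\tfrac43\operatorname{cost}(S)}\,\|g_S\|_2 .$$
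This gives the second implication.

If $d=1$ and $Q$ has level $j$, the same $\lambda$ gives $\operatorname{cost}(\{Q\})\le\sum_{i\le j}(1+j-i)2^i\le C2^j$. Partitioning into singletons yields $\Lambda(g)\le C\sum_Q2^{j(Q)/2}c_Q$. For continuous $g$, finiteness of this sum also implies (4.6). ∎

In one dimension, condition (2.2) changes only constants. In two dimensions it changes the answer.

**Example 5.2 (The iterated logarithm).** Let $d=2$, and let $\psi$ be a basis function attached to a cube $Q$ of level $j\ge2$. Since cost increases with $S$, we have $\Lambda(\psi)^2=\operatorname{cost}(\{Q\})$.

Let $\lambda_0,\dots,\lambda_j$ be the values of an admissible map on the ancestors of $Q$. The integral in Definition 2.2 lies between $\frac34\sum_i\lambda_i$ and $\sum_i\lambda_i$. By Jensen's inequality, (2.2) forces $\sum_i\lambda_i\ge(j+1)\log(j+1)$. The choice $\lambda_i=1+\log(j+1)$ is admissible. Hence
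$$\Lambda(\psi)^2\asymp j\log j .$$
In terms of the width $s=2^{-j}$, this is $\log(1/s)\log\log(1/s)$. The Besov and Triebel–Lizorkin norms of a wavelet scale as powers of $s$, so none of them is equivalent to $\Lambda$.

If $\nabla g$ has a modulus of continuity $\omega$ with $\int_0^1\omega(s)\,ds/s<\infty$, then $g\in B^1_{2,1}$ and Theorem 4.3 applies. Continuity of $\nabla g$ alone makes the Cramér–Rao bound finite. It does not suffice for an estimator, even if the costs need only be finite pointwise.

**Corollary 5.3 (Generic $C^1$ functions are not estimable).** *There is a residual set of $g\in C^1(\Theta)$ with the following property. In no regular model is there a sequential estimator that is unbiased, with finite variance and finite expected sample size, at every point of some nonempty open subset of $\Theta$.*

*Proof.* For such an estimator, $\mathbb E_\theta[\delta^2+\tau]$ is lower semicontinuous on the open set, by Fatou's lemma applied to the stopped likelihood. By Baire's theorem it is bounded on some cube with rational vertices. Theorem 3.1 and Corollary 5.1 place $g$ in $B^1_{1,1}$ on that cube. Equivalently, the seminorm
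$$\sum_{l\ge0}2^l\sup_{|h|\le2^{-l}}\|g(\cdot+2h)-2g(\cdot+h)+g\|_{L^1}$$
is finite, where all arguments are restricted to the cube.

This seminorm is lower semicontinuous on $C^1(\Theta)$, and there are countably many cubes. By the uniform boundedness principle, it suffices to show that it is unbounded on the unit ball of $C^1$. Rescale the cube to $[0,1]^d$, and use the classical Riesz products
$$u_m(x)=\operatorname{Im}\prod_{l=1}^m\big(1+im^{-1/2}\sin(2\pi4^lx)\big),\qquad g_m(\theta)=\int_0^{\theta_1}u_m .$$
We have $|u_m|\le\sqrt e$, and $u_m$ is odd with period $1/4$. The sums $\sum_l\epsilon_l4^l$ with $\epsilon_l\in\{0,\pm1\}$ are distinct, so the coefficient of $\sin(2\pi4^lx)$ in $u_m$ is $m^{-1/2}$.

With step $h=4^{-l}e_1/2$, the second difference of $g_m$ therefore has $L^1$ norm at least $c4^{-l}m^{-1/2}$. Summing over $l\le m$ shows that the seminorm of $g_m$ is at least $c\sqrt m$. ∎

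## 6. Unbiased estimation of concentration

We return to $\mathrm{FvML}(\mu,\kappa)$ on $\mathbb S^{n-1}$, with $n\ge2$ and $\mu$ unknown. Here $\mathbb EX=A_n(\kappa)\mu$, where the Bessel ratio $A_n$ is a smooth increasing bijection from $(0,\infty)$ to $(0,1)$. Its derivative $A_n'(\kappa)=\operatorname{Var}(\mu^\top X)>0$ is the Fisher information for $\kappa$ [16, Proposition 2.1].

The first result is the sequential counterpart of the analyticity theorem of [16].

**Corollary 6.1 (Estimable functions of the concentration).** *Let $0<a<b$, and let $g$ be continuous on $[a,b]$. The following are equivalent.*

1. *Some sequential estimator is unbiased for $g(\kappa)$ at every $(\mu,\kappa)\in\mathbb S^{n-1}\times[a,b]$, with variance and expected sample size integrable over this set.*
2. *The function $g$ belongs to the bump algebra on $[a,b]$.*

*Proof.* Assume 1. By Fubini's theorem, both integrals over $\kappa$ are finite for some fixed $\mu$. Apply Corollary 5.1 to this one-parameter model.

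Assume 2. Take $Z=X$, and let $\pi$ be a compactly supported $C^2$ function equal to $A_n^{-1}(|y|)$ for $A_n(a)\le|y|\le A_n(b)$. Then $\pi(\mathbb EZ)=\kappa$. The bounds of Proposition 4.1 hold uniformly in $\mu$, so the proof of Theorem 4.2 gives 1. ∎

For $\kappa$ and $\zeta$ themselves, a direct use of Lemma 2.3 covers the whole parameter range, including the uniform distribution.

**Proposition 6.2 (Unbiased concentration and intensity).** *Let $g$ be $C^2$ on $(0,\infty)$ with $g(0)=0$, for example $g(\kappa)=\kappa$ or $g(\kappa)=\kappa^2$. There are sequential estimators $(\tau_N,\delta_N)$ that are unbiased for $g(\kappa)$, with finite variance, at every $\mu$ and every $\kappa\ge0$. They satisfy $\mathbb E\tau_N=N+o(N)$ uniformly in $(\mu,\kappa)$, and*
$$N\operatorname{Var}_{\mu,\kappa}\delta_N\longrightarrow\frac{g'(\kappa)^2}{A_n'(\kappa)}\qquad\text{for each }\kappa>0 .$$

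*Proof.* Use a locally finite partition of unity on $O=\{0<|y|<1\}$ to write $g(A_n^{-1}(|y|))=\sum_{i\ge1}F_i(y)$ with $F_i\in C_c^2(O)$. The identity also holds at $y=0$. Choose $r_i\in(0,1/i]$ so that $F_i$ vanishes on the ball of radius $r_i$ about $0$. For each fixed $z$ with $|z|<1$, the function $F_i$ then vanishes on the ball of radius $r_i$ about $z$ for all large $i$.

By Lemma 2.3(2), we can choose $k_i$ so that the estimator $\widehat F_i$, with $k=k_i$ and $q=1$, satisfies $k_i\mathbb E\widehat F_i^2\le4^{-i}$ whenever $F_i$ vanishes on the ball of radius $r_i$ about $z=\mathbb EX$.

For $m\ge0$, define a tail estimator. It selects $i>m$ with probability $2^{-i}/k_i$ and returns $2^ik_i\widehat F_i$. With the remaining probability it returns $0$ without sampling. Its second moment is finite for every $z$, and is at most $2^{-m}$ once $m$ is large, depending on $z$. Its mean is $\sum_{i>m}F_i(z)$, and its expected sample size is $4\cdot2^{-m}$.

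Let $m=m(N)\to\infty$ so slowly that $F=\sum_{i\le m}F_i$ has $|\nabla^2F|\le N^{1/8}$. Estimate $F(z)$ by Lemma 2.3 with $k=N$ and $q=N^{-1/2}$. Add the mean of $N$ independent tail estimators, and call the result $\delta_N$. It is unbiased, has finite variance, and uses $N+3\sqrt N+4N2^{-m}$ observations on average.

Fix $\kappa>0$. For large $N$ we have $\nabla F(z)=g'(\kappa)\mu/A_n'(\kappa)$. By Lemma 2.3(1),
$$\delta_N-g(\kappa)=\frac{g'(\kappa)}{A_n'(\kappa)}\,\mu^\top(\bar X_N-z)+o(N^{-1/2})\qquad\text{in }L^2(P),$$
which gives the limit. ∎

## 7. Conclusion

We have characterized the functions that can be estimated without bias at finite average variance and sample size, in every regular parametric model. The class is the bump algebra for one parameter and is given by $\Lambda(g)<\infty$ in general. On this class the integrated Cramér–Rao–Wolfowitz bound is sharp. For the FvML distribution, the obstruction found in [16] disappears once the sample size is random, with no first-order loss of efficiency at any fixed $\kappa>0$.

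Three questions remain open here. First, which functions have estimators whose variance and expected sample size are bounded in $\theta$, and not merely integrable? Second, for $d\ge2$, does continuity alone suffice in place of (4.6) for unbiasedness at every point? Third, how do the constants in Theorems 3.1 and 4.2 depend on the dimension? The last question matters for the undersampled high-dimensional data considered in [16].
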